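# Smooth Sybilproof Wagering Without Normality: A Dichotomy for Regular Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted-score wagering is known to be the only smooth mechanism for a real-valued statistic of finitely many outcomes that is budget-balanced, anonymous, truthful, sybilproof and normal. We determine when the last axiom can be deleted, for infinitely differentiable mechanisms and regular real-valued statistics on any outcome space. Each such statistic has a *rank* d, possibly infinite. The other four axioms force expected payouts to be weighted scores whenever at most d distinct reports are made, and we construct a mechanism that escapes at d+1. Normality is therefore redundant for the median but not for the mean. For every regular statistic defined on all full-support distributions over finitely many outcomes, deleting normality raises the largest return on investment from 100% to infinity. For quantiles of a continuous variable we find the exact largest return with no smoothness assumption. For the median it is still 100%.

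**Keywords:** wagering mechanisms, property elicitation, sybilproofness

## 1. INTRODUCTION

Suppose that some forecasters want to bet against one another on a statistic of an uncertain quantity. They want rules that pay out exactly the pot, ignore names, reward honest reports, and are unaffected by splitting an account. How much choice do they have?

Lambert et al. [10], building on Kilgour and Gerchak [8], meet these four requirements with *weighted-score mechanisms*. They prove uniqueness, for finitely many outcomes and twice continuously differentiable payouts, under a fifth requirement called *normality*. It says that a change of report never moves another player's expected payout in the same direction as one's own. A consequence is that nobody can more than double her money. The variants they offer come at a price: the one with self-adjusting scores is not sybilproof, and the one with higher returns is not truthful.

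A later characterization [11] uses proportionality and homogeneity axioms. With two players, normality follows from budget balance, and this case is characterized under technical conditions in [5, 16]. Other designs relax budget balance [1, 4] or randomize payouts [2]. Frongillo and Waggoner [6] show that the axioms a scoring-rule market can satisfy depend on the statistic traded. To our knowledge, the role of normality in the uniqueness theorem has not been determined beyond two players.

We show that it depends on the statistic. Section 2 defines *regular* statistics, which have a smooth bounded score whose expectation has no stationary point other than the truth, and their *rank*. For finite rank, Section 3 constructs *underwriting mechanisms*, in which several groups of players jointly cover a bet and a determinant identity balances the budget. Section 4 shows that they are smooth, individually rational, and meet the four requirements. On finite outcome spaces they yield unbounded returns. Section 5 proves the matching impossibility: no infinitely differentiable mechanism meeting the four requirements departs from weighted scores until the number of distinct reports exceeds the rank. Section 6 weakens and then removes smoothness for quantiles.

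## 2. PRELIMINARIES

### 2.1 Model

Let Ω be a measurable space of outcomes and 𝒫 a convex set of beliefs on it. Players are risk neutral and have fixed wagers. They report the value of a statistic, or *property*, Γ, which maps 𝒫 onto an open interval ℛ = (a,b).

A *bet* is a bounded measurable function on Ω. We write X ≡ Y when $E_PX=E_PY$ for all P ∈ 𝒫. Up to ≡, a bet is an affine function on 𝒫. A family of bets is differentiated by differentiating each expectation. There are two main settings.

- In the *finite setting*, Ω is finite and 𝒫 contains all full-support distributions. Here ≡ is equality.
- In the *continuous setting*, Ω = [0,1] and 𝒫 consists of the positive $C^\infty$ densities. Here ≡ is equality almost everywhere.

### 2.2 Distribution Properties and Their Rank

**Definition 1.** Γ is *regular* if there are bets s(r), r ∈ ℛ, with values in [0,1], such that each function $r\mapsto E_Ps(r)$ is $C^\infty$ and its derivative $v_P(r)$ has the sign of Γ(P) − r. Let V(r) be the affine function $P\mapsto v_P(r)$. The *rank* of Γ is the minimum of

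$$\dim\operatorname{span}\{V(r):r\in I\}$$

over nonempty open intervals I ⊆ ℛ.

Throughout, Γ is regular. The following lemma is a form of Osband's principle [13]; see also [12].

**LEMMA 1.** *An affine function h on 𝒫 that vanishes on {Γ = r} is a multiple of V(r). For r ≠ q, V(r) and V(q) are linearly independent.*

PROOF. Take any P, Q with $v_P(r)>0>v_Q(r)$. Their mixture with weights proportional to $1/v_P(r)$ and $-1/v_Q(r)$ has property value r. Hence $h(P)/v_P(r)=h(Q)/v_Q(r)$, so this ratio is a constant. For the second claim, V(r) is nonzero, and a belief with value r annihilates V(r) but not V(q). □

So the rank is at least 2 and does not depend on the choice of s.

**Table 1: Ranks of some regular properties.** The last four rows are in the continuous setting.

| Property | V(r), up to a positive factor | Rank |
|---|---|---|
| Any regular property, Ω finite | | at most $\lvert\Omega\rvert$ |
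| Probability of an event E | $1_E-r$ | 2 |
| Mean | ω − r | 2 |
| α-quantile | $\alpha-1_{\omega\le r}$ | ∞ |
| α-expectile, α ≠ 1/2 | $\lvert\alpha-1_{\omega\le r}\rvert(\omega-r)$ | ∞ |
| Minimizer of $E\lvert\omega-r\rvert^p$, p ≥ 1 | $\operatorname{sign}(\omega-r)\lvert\omega-r\rvert^{p-1}$ | p if p is an even integer, otherwise ∞ |

In each infinite entry, V(r) is smooth in ω everywhere except at r, so any finitely many are independent. For even p, the functions $(\omega-r)^{p-1}$ with r in any interval span the polynomials of degree below p.

### 2.3 Wagering Mechanisms

Finitely many players make reports $r_i$ and wagers $m_i>0$, with total M. Players who wager zero are ignored and receive nothing. A *wagering mechanism* gives each player a nonnegative bet $\Pi_i(\mathbf r,\mathbf m)$ as her payout. We call it *sound* if it satisfies these four axioms of [10].

- **Budget balance.** The payouts sum to M in every outcome.
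- **Anonymity.** Renaming the players permutes their payouts.
- **Truthfulness.** If $m_i<M$, then for every P and all reports of the others, Γ(P) is the unique report maximizing $E_P\Pi_i$.
- **Sybilproofness.** Players with a common report may redistribute their wagers, also to new accounts, without changing their total payout or anyone else's payout.

A mechanism is *individually rational* if truthful players have nonnegative expected profit. It is $C^k$ if, for fixed wagers and each P, expected payouts are $C^k$ in the reports. Its *return* is the supremum of $E_P\Pi_i/m_i-1$ over beliefs, profiles and players. In the two main settings this is the supremum of realized returns on investment, ignoring null sets.

Let $\mu=\sum_j(m_j/M)\delta_{r_j}$. The players sharing a report form a *camp*.

**LEMMA 2.** *For a sound mechanism and fixed M, there are bets f(r,μ) ≥ −1 such that $\Pi_i=m_i(1+f(r_i,\mu))$ and $\int f(r,\mu)\,d\mu(r)=0$.*

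PROOF. Merging each other camp, and the rest of her own, leaves a player's payout unchanged. By anonymity, for given r and μ it is therefore a function φ(m) of her wager. Merging two members of her camp gives φ(m+m′) = φ(m) + φ(m′). A nonnegative additive function is linear. The integral identity is budget balance. □

We fix M from now on. A mechanism has *weighted-score form* on a set of profiles if, on that set,

$$f(r,\mu)\equiv S(r)-\int S\,d\mu \tag{1}$$

for a score S that may depend on M and is *strictly proper*, meaning that $E_PS(r)$ is maximized only at Γ(P).

If (1) holds at all profiles, the return is at most 1. Indeed, a player at q facing a share y at r has $y\,E_P[S(q)-S(r)]\ge-1$. Letting y → 1 gives $E_P[S(r)-S(q)]\le1$ for all r and q.

## 3. UNDERWRITING MECHANISMS

We want to offer an extra bet to players with high reports and have other players cover it. As in the adaptive mechanism of [10], the score a player faces will be set by the others. The difficulty is to do this using μ alone, without knowing who is who, while keeping the budget exact.

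Call an open interval I *uniform* if V spans the same finite-dimensional space W on every nonempty open subinterval. Any interval on which V has finite-dimensional span contains a uniform one: take a subinterval of least dimension.

Fix a uniform I and let k = dim W ≥ 2. Finitely many beliefs give coordinates on W, so V is a smooth curve in W. Its integrals s(r) − s(q), for r, q ∈ I, span W. By choosing a basis among them, we regard W as a space of actual bets, with the supremum norm.

Choose disjoint nondegenerate compact intervals $J_1<\dots<J_k<J_0$ in I. Put $A_j=J_j$ for j ≥ 1 and $A_0=[\min J_0,b)$. By uniformity there are interior points $t_j\in J_j$ such that the vectors $e_j=V(t_j)$, 1 ≤ j ≤ k, form a basis of W. Normalize the determinant on W by $\det(e_1,\dots,e_k)=1$.

The extra bet is specified by a nonzero smooth function $\rho_0\ge0$ supported in $J_0$. We require

$$\sigma_0(r):=\int_a^r\rho_0(t)V(t)\,dt\ \ge\ -\tfrac14\quad\text{for all } r, \tag{2}$$

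which can always be arranged by scaling. Let X be the constant value of $\sigma_0$ to the right of $J_0$. It is nonzero, since $E_PX>0$ when $\Gamma(P)>\max J_0$.

The players in $J_1,\dots,J_k$ are the underwriters. They receive multiples of the following bets.

**LEMMA 3.** *For every η > 0 and 1 ≤ j ≤ k there are smooth functions $\rho_j$ and $\phi_j$ supported in $J_j$, with $0\le\phi_j\le1=\phi_j(t_j)$, such that $\sigma_j(r):=\int_a^r\rho_jV$ vanishes outside $J_j$ and $\|\sigma_j(r)-\phi_j(r)e_j\|\le\eta$ for all r.*

PROOF. The map ρ ↦ ∫ρV, on smooth functions supported inside $J_j$, is onto W. This is because a functional annihilating its image annihilates V on $J_j$, and hence all of W. Fix a linear right inverse Λ.

Let $\phi_j$ be a bump of width δ at $t_j$. Then $Y=\int\phi_j'V=-\int\phi_jV'$ has norm O(δ). Put $\rho_j=\phi_j'-\Lambda Y$. We get $\int\rho_jV=0$ and, uniformly in r,

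$$\sigma_j(r)=\phi_j(r)V(r)-\int_a^r\phi_jV'-\int_a^r(\Lambda Y)V=\phi_j(r)e_j+O(\delta).$$

Take δ small. □

For 0 ≤ j ≤ k let $L_j=\int\sigma_j\,d\mu$, and define

$$w_0=\det(L_1,\dots,L_k),\qquad w_j=-\det(L_1,\dots,L_{j-1},L_0,L_{j+1},\dots,L_k)\quad(j\ge1).$$

Two facts drive the construction. The weight $w_j$ does not involve $L_j$, and Cramer's rule gives

$$\sum_{j=0}^k w_jL_j=0. \tag{3}$$

Finally, we withdraw the offer when too many players take it. Fix smooth functions ψ and χ with values in [0,1]. Let ψ equal 0 on $(a,\max J_k]$ and 1 on $A_0$. Let χ equal 1 on [0,1/2] and 0 on [1,∞).

**Definition 2.** The *underwriting mechanism* with parameters η, ε ∈ (0,1] pays $\Pi_i=m_i(1+f(r_i,\mu))$, where

$$f(r,\mu)=\frac12\Big(s(r)-\int s\,d\mu\Big)+\sum_{j=0}^k c_j(\mu)\,\sigma_j(r),\qquad c_j(\mu)=\chi\Big(\frac1\varepsilon\int\psi\,d\mu\Big)\,w_j. \tag{4}$$

We call the two parts of f the *base term* and the *added term*.

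## 4. MECHANISM PROPERTIES

### 4.1 Attributes of underwriting mechanisms

**THEOREM 1.** *Let Γ be regular, I uniform, and $\rho_0$ as in (2). If η is small enough, and then ε is small enough, the underwriting mechanism:*

1. *is $C^\infty$, anonymous, sybilproof and budget-balanced;*
2. *has nonnegative payouts;*
3. *is truthful;*
4. *is individually rational;*
5. *has added term zero for all players unless each of $A_0,\dots,A_k$ contains a report;*
6. *has a profile with k+1 players at which one added term is cX, with $c\ge\frac12(2k)^{-k}$.*

PROOF. Below, C denotes constants independent of η, ε, μ and P. The norms of all the $\sigma_j$ are bounded by such a constant. Put $u_l=\mu(J_l)$ for 1 ≤ l ≤ k.

By multilinearity, $w_0$ is the integral of $\det(\sigma_1(y_1),\dots,\sigma_k(y_k))$ against $\mu^{\otimes k}$. The integrand vanishes off $J_1\times\dots\times J_k$ and is within Cη of $\prod_l\phi_l(y_l)\in[0,1]$. Also $\|L_l\|\le Cu_l$ for l ≥ 1, and $\|L_0\|\le C\varepsilon$ whenever the factor χ is nonzero. Therefore

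$$-C\eta\prod_{l=1}^k u_l\le c_0\le1+C\eta,\qquad |c_j|\le C\varepsilon\prod_{l\ge1,\ l\ne j}u_l\quad(j\ge1). \tag{5}$$

Since k ≥ 2, every product here is nonempty. Each $\sigma_j$ vanishes outside $A_j$, so the added term has at most one nonzero summand.

**(1) Smoothness and the structural axioms.** Formula (4) is smooth in the reports. Profit per unit wagered depends only on r and μ, which gives anonymity and sybilproofness. The base term integrates to zero against μ, and by (3) so does the added term.

**(2) Nonnegativity.** The base term is at least −1/2. On $A_j$ with j ≥ 1, the added term is at least −Cε. On $A_0$ it is at least −(1+Cη)/4 if $c_0\ge0$, by (2), and at least −Cη otherwise. For small parameters all these bounds exceed −1/2.

**(3) Truthfulness.** Fix a player with share x < 1 and fix the others' reports. Let $\mu_r$ be the distribution when she reports r.

While r stays in $A_j$, she affects neither $\int\psi\,d\mu_r$ nor any $L_l$ with l ≠ j. So $c_j(\mu_r)$ has a constant value $\bar c_j$ on $A_j$. Her added term is therefore $\sum_j\bar c_j\sigma_j(r)$ for every r ∈ ℛ, and

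$$\frac{d}{dr}E_Pf(r,\mu_r)=\Big(\frac{1-x}{2}+\sum_{j=0}^k\bar c_j\rho_j(r)\Big)v_P(r).$$

When she is in $A_j$, we have $u_l\le1-x$ for l ≠ j. By (5), $\bar c_0\ge-C\eta(1-x)$ and $|\bar c_j|\le C\varepsilon(1-x)$ for j ≥ 1.

Choose η with $C\eta\max\rho_0<1/2$. This fixes $\rho_1,\dots,\rho_k$. Then choose ε with $C\varepsilon\max|\rho_j|<1/2$ for each j ≥ 1. The $\rho_j$ have disjoint supports and $\rho_0\ge0$, so the bracket is positive. The derivative thus has the sign of Γ(P) − r.

**(4) Individual rationality.** Let r = Γ(P). The base term has nonnegative expectation, so we may assume $r\in A_j$ for some j. Pick l ≥ 1 with l ≠ j. One of the k gaps G between consecutive intervals separates $J_l$ from $A_j$. For $y\in J_l$,

$$E_P[s(r)-s(y)]\ge\int_G|v_P(t)|\,dt.$$

By uniformity, $\ell\mapsto\int_G|\ell(V(t))|\,dt$ is a norm on the dual of W. The right side is therefore at least κN, where N is the norm of the functional $E_P$ on W and κ > 0 is independent of P, η and ε. So the base term has expectation at least $\kappa u_lN/2$.

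If j ≥ 1, the added term has expectation at least $-C\varepsilon u_lN$. If j = 0, then $E_P\sigma_0(r)\ge0$ because $v_P>0$ to the left of r, and the added term has expectation at least $-C\eta u_lN$. For small parameters the base term dominates.

**(5) Few reports.** If $c_j\sigma_j(r)\ne0$, then $r\in A_j$ and $L_l\ne0$ for every l ≠ j. So every $A_l$ is occupied.

**(6) A profile with k+1 players.** Put share ε/2 to the right of $J_0$ and divide the rest equally among $t_1,\dots,t_k$. Then χ = 1, each $u_l\ge1/(2k)$, and $c_0\ge(1-C\eta)(2k)^{-k}$. □

We do not claim the monotonicity axiom of [10]. It is not a hypothesis of their uniqueness theorem or of their bound on returns.

### 4.2 Unbounded returns

**THEOREM 2.** *For every regular property in the finite setting, and for the mean in the continuous setting, some sound, individually rational $C^\infty$ mechanism has infinite return.*

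PROOF. Let |Ω| = K, so that $V(t)\in\mathbb R^K$. For each P we have $v_P(t)>0$ once t is close to a. Every limit point of $V(t)/\|V(t)\|$ as t → a thus has nonnegative expectation under all P, and so is a nonnegative vector. Given R > K, it follows that

$$V(t)\ge-\|V(t)\|/R\quad\text{for all } t \text{ close enough to } a.$$

Choose a uniform interval in this range, and choose $\rho_0$ with $\int\rho_0\|V\|=R/4$. Then (2) holds. The coordinates of V(t) sum to at least $(1-K/R)\|V(t)\|$, so some coordinate of X is at least (R−K)/(4K). Since k ≤ K, Theorem 1 gives a mechanism with return at least

$$\frac{R-K}{8K(2K)^K}-\frac12,$$

which is unbounded in R.

Take such mechanisms $\Pi^{(n)}$ with returns above $4^n$ and with intervals tending to a, and pay $\sum_{n\ge1}2^{-n}\Pi^{(n)}$. Mixing preserves soundness and individual rationality. Payouts are nonnegative, so the return is at least $2^n-1$ for every n. By Theorem 1(5), near any profile all but finitely many $\Pi^{(n)}$ equal the common base mechanism. Hence the mixture is $C^\infty$.

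For the mean, take the mechanism Π for the probability of 1 on {0,1}, and pay ωΠ(1) + (1−ω)Π(0) at outcome ω ∈ [0,1]. □

For probabilities and means k = 2, so the returns are already unbounded with three players.

## 5. UNIQUENESS WITHOUT NORMALITY

We now show that no $C^\infty$ construction can use fewer distinct reports. Call a family of bets *stationary* in a variable r if, for every P, the r-derivative of its expectation vanishes at r = Γ(P), whatever the other variables are. By Lemma 1, its r-derivative is then a multiple of V(r). This remains true after further differentiation in the other variables. Truthfulness makes each player's profit stationary in her own report.

### 5.1 Two distinct reports

The first half of the next proof adapts the cross-derivative argument of [10, Lemma 1].

**LEMMA 4.** *Every sound $C^1$ mechanism for a regular property has weighted-score form on profiles with at most two distinct reports.*

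PROOF. Fix y ∈ (0,1) and let $G(r,q)=f(r,(1-y)\delta_r+y\delta_q)$. The opponent's profit per unit is −(1−y)G/y, so G is stationary in both variables. Thus $\partial_rG=\rho V(r)$ and $\partial_qG=\tau V(q)$, with ρ and τ continuous in (r,q). For every P,

$$v_P(r)\,\partial_q\rho=v_P(q)\,\partial_r\tau$$

in the sense of distributions.

Near a point with r ≠ q, two beliefs with values r and q give a system whose smooth coefficient matrix is invertible. So $\partial_q\rho=0$ off the diagonal, and by continuity ρ does not depend on q. Since G(q,q) = 0, we get $G(r,q)\equiv S_y(r)-S_y(q)$, where $S_y(r)=G(r,r_0)$ for a fixed report $r_0$.

Next take three players with positive shares 1−y−z, y and z. Let H be the first player's profit per unit. By Lemma 2,

$$H(r,q,r)\equiv S_y(r)-S_y(q),\qquad H(r,r,q)\equiv S_z(r)-S_z(q),$$

$$H(r,q,q)\equiv S_{y+z}(r)-S_{y+z}(q).$$

The chain rule at q = r gives $S'_{y+z}=S'_y+S'_z$. All three scores vanish at $r_0$, so $E_PS_y(r)$ is additive in y. It is at least −1, hence linear in y. Therefore $S_y\equiv yS$ with $S=2S_{1/2}$. This is (1), and S is strictly proper by truthfulness. □

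### 5.2 Adding one report at a time

**LEMMA 5.** *Let 3 ≤ n ≤ rank Γ. If a sound $C^\infty$ mechanism satisfies (1) on profiles with fewer than n distinct reports, then it satisfies (1), with the same S, on profiles with n.*

PROOF. By Lemma 2 it suffices to consider n players with fixed positive shares $x_i$. Define on $\mathcal R^n$ the discrepancies

$$D_i(\mathbf r)=x_i\Big(f(r_i,\mu)-S(r_i)+\sum_jx_jS(r_j)\Big),$$

viewed as affine functions on 𝒫. They are smooth, because two-player profiles show that S is smooth. They sum to zero, and they vanish whenever two coordinates coincide. Each $D_i$ is stationary in $r_i$.

STEP 1: *The top mixed derivative vanishes.* We differentiate the budget identity once in every report, a device from the study of Groves mechanisms [9, 15]. By stationarity, $\partial_1\cdots\partial_nD_i=\lambda_iV(r_i)$ for scalars $\lambda_i$. Hence

$$\sum_i\lambda_iV(r_i)=0.$$

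On every open interval, V spans at least n dimensions. In any open box we can therefore choose $r_1,\dots,r_n$ one after another so that the $V(r_i)$ are independent. At these points all $\lambda_i$ vanish. The points are dense, so by continuity $\partial_1\cdots\partial_nD_i=0$ everywhere. Integrating over a box gives, for all $\mathbf r,\mathbf r'$,

$$\sum_{N\subseteq\{1,\dots,n\}}(-1)^{|N|}D_i(\mathbf r^N)=0, \tag{6}$$

where $\mathbf r^N$ takes its coordinates in N from $\mathbf r'$ and the others from $\mathbf r$.

STEP 2: *Each $D_i$ is alternating.* Fix j ≠ l. Let $r'_j=r_l$, and let all other coordinates of $\mathbf r'$ equal $r_j$.

If N contains exactly one of j and l, those two coordinates of $\mathbf r^N$ coincide. Otherwise one of them equals $r_j$, and it coincides with any further coordinate in N. So only N = ∅ and N = {j,l} can contribute to (6). Exchanging $r_j$ and $r_l$, with the shares held fixed, thus changes the sign of $D_i$.

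STEP 3: *Each $D_i$ is zero.* Being alternating and stationary in $r_i$, the function $D_i$ is stationary in every coordinate. For j ≠ l, the derivative $\partial_j\partial_lD_i$ is then a multiple of both $V(r_j)$ and $V(r_l)$. By Lemma 1 and continuity, it vanishes.

So $D_i$ is a sum of functions of one variable. Since n ≥ 3, each summand is unchanged by some transposition and has antisymmetrization zero. An alternating function equals its antisymmetrization, so $D_i=0$. □

### 5.3 The dichotomy

**THEOREM 3.** *Let Γ be a regular property of rank d ≤ ∞.*

1. *Every sound $C^\infty$ mechanism has weighted-score form on the profiles with at most d distinct reports.*
2. *If d is finite, some sound, individually rational $C^\infty$ mechanism does not have weighted-score form on the profiles with at most d+1 distinct reports.*

*In particular, all sound $C^\infty$ mechanisms have weighted-score form at all profiles if and only if d = ∞.*

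PROOF. Part 1 follows from Lemmas 4 and 5.

For part 2, an interval attaining the rank is uniform with k = d. Take its underwriting mechanism and suppose (1) held up to d+1 reports. By Theorem 1(5), two-report profiles give S(r) − S(q) ≡ (s(r) − s(q))/2. The profile of Theorem 1(6) then gives X ≡ 0, a contradiction. □

**COROLLARY 1.** *For a regular property of infinite rank, every sound $C^\infty$ mechanism has return at most 100%. Moreover, the expected effect of a player's report on her own payout does not depend on the others' reports.*

Both statements follow from (1). The second says that, for these properties and this smoothness, self-adjusting scores cannot be combined with the four axioms.

**COROLLARY 2.** *In the continuous setting, let Γ minimize $E|\omega-r|^p$, where p ≥ 1. A sound $C^\infty$ mechanism without weighted-score form exists exactly when p is an even integer. The least number of distinct reports needed to exhibit one is then p+1.*

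## 6. EXTENSIONS

For quantiles, much less smoothness is needed. In this section Γ is the α-quantile in the continuous setting, with 0 < α < 1 and $V(t)=\alpha-1_{\omega\le t}$. Relations between bets hold almost everywhere.

For a finite signed measure ν with compact support in (0,1), put $B(\nu)=\int V(t)\,d\nu(t)$. The distributional derivative of B(ν) in ω is ν, so the bet determines the measure.

### 6.1 One derivative suffices

**THEOREM 4.** *Every sound $C^1$ mechanism for a quantile in the continuous setting has weighted-score form.*

PROOF. Start from Lemma 4 and induct on the number n ≥ 3 of camps. Let the reports be $r_1<\dots<r_n$, and define $D_i$ as in Lemma 5.

The function $D_i$ is stationary in $r_i$, and it vanishes when $r_i$ is moved onto a neighboring report. Integrating its derivative gives $D_i\equiv B(\theta_i)$, where $\theta_i$ has a density. This measure is carried by $[r_{i-1},r_i]$ if i > 1, and by $[r_i,r_{i+1}]$ if i < n. Hence $\theta_i=0$ for 1 < i < n.

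Budget balance now gives $\theta_1+\theta_n=0$. These two measures are carried by intervals sharing at most one point, so both vanish. □

### 6.2 The exact return without smoothness

With no smoothness, mechanisms other than weighted scores exist, but their returns remain bounded.

**THEOREM 5.** *For the α-quantile in the continuous setting, the supremum of the returns of all sound mechanisms, continuous or not, is*

$$\max\Big\{\frac{\alpha}{1-\alpha},\ \frac{1-\alpha}{\alpha}\Big\}.$$

*For the median it is 100%.*

The first lemma is a version of the classical representation of quantile scores [14, 3]. We prove it because we assume no regularity in the report.

**LEMMA 6.** *If T is strictly proper and r < q, then T(q) − T(r) ≡ B(ν) for a measure ν ≥ 0 on [r,q].*

PROOF. The bet Y = T(q) − T(r) has nonnegative expectation on {Γ = q}. The mixture used in Lemma 1 gives $E_PY/v_P(q)\ge E_QY/v_Q(q)$ whenever $v_P(q)>0>v_Q(q)$. Any λ separating these two sets of ratios satisfies Y ≥ λV(q). Similarly, Y ≤ λ′V(r) for some λ′.

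Comparing the bounds on (0,r) and on (q,1) gives λ = λ′. Comparing them on (r,q) gives λ ≥ 0. So Y equals its minimum λ(α−1) on (0,r) and its maximum λα on (q,1).

Apply this to T(t) − T(r) and T(q) − T(t) for every rational t ∈ (r,q). Outside one null set, we get Y(ω) ≤ Y(ω′) whenever ω < t < ω′. Thus Y agrees almost everywhere with a nondecreasing function. Its Stieltjes measure ν has mass λ, is carried by [r,q], and satisfies Y ≡ B(ν). □

**LEMMA 7.** *In a sound mechanism, let the camps have reports $r_1<\dots<r_n$ and shares $x_i$. Then $f(r_i,\mu)\equiv B(\nu_i)$ for signed measures on $[r_1,r_n]$ with $\sum_ix_i\nu_i=0$ and $\nu_1\le0\le\nu_n$. Moreover, $\nu_i=\nu_n$ on $(0,r_i)$ and $\nu_i=\nu_1$ on $(r_i,1)$.*

PROOF. Treat each camp as one player. By Lemma 6, moving a camp to the right adds some B(ν) to its profit per unit, where ν ≥ 0 is carried by the interval crossed. Moving it left subtracts such a bet. When it lands on another camp, the two have equal profit per unit and can move on together. Once everyone has merged, that profit is zero.

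This gives the representation. The top camp needs only leftward moves and the bottom camp only rightward moves, which gives the signs. The sum is zero by budget balance.

Now move camp i to $r_{i+1}$, move the merged camp to $r_i$, and move camp i+1 back to $r_{i+1}$. The profit per unit that we follow starts at $f(r_i,\mu)$ and ends at $f(r_{i+1},\mu)$. So $\nu_{i+1}-\nu_i$ is carried by $[r_i,r_{i+1}]$, and the last claim follows. □

PROOF (THEOREM 5). Let β denote the claimed value. Profiles with one camp have zero profit, so assume there are at least two.

STEP 1: *The upper bound when $\nu_i(\{r_i\})=0$.* Put $U=\nu_i((0,r_i))$ and $Z=-\nu_i((r_i,1))$. By the signs in Lemma 7,

$$f(r_i,\mu)\le\alpha U+(1-\alpha)Z\le\max(\alpha,1-\alpha)\,(U+Z).$$

It suffices to show that U + Z ≤ 1/min(α,1−α). Reflecting [0,1] exchanges α with 1−α. So we may assume that the total share x of the camps to the left of $r_i$ is at most 1/2.

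Nonnegativity of payouts near ω = 1 gives $\nu_l((0,1))\ge-1/\alpha$ for every l. If i = 1, then U = 0 and Z ≤ 1/α, as required.

Otherwise, Lemma 7 gives $\nu_l((0,r_i))=U$ for l ≥ i, and $\nu_l([r_i,1))\le-Z$ for l < i. Using budget balance on $(0,r_i)$,

$$-\frac x\alpha\le\sum_{l<i}x_l\,\nu_l((0,1))\le-(1-x)U-xZ\le-x(U+Z).$$

So U + Z ≤ 1/α, and $f(r_i,\mu)\le\beta$.

STEP 2: *The upper bound in general.* Let T(t) be the profit per unit of camp i when it alone changes its report to t. The measures of T(q) − T(r) are nonnegative and increase with the interval [r,q]. So only countably many points are atoms of any of them. Choose a countable dense set of points t that avoids these atoms and the other camps' reports.

For such a t, take $t^-<t<t^+$. The measures of $T(t^-)$, $T(t)$ and $T(t^+)$ give {t} the same mass. By Lemma 7 this mass is nonpositive for the first and nonnegative for the last. It is therefore zero, and Step 1 gives T(t) ≤ β.

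For almost every ω, choose such a t strictly between $r_i$ and ω. Lemma 6 gives $T(r_i)(\omega)\le T(t)(\omega)\le\beta$.

STEP 3: *Tightness.* We use a posted-price trade (compare [7]) with proportional rationing. Let y = μ((1/2,1)) and z = min{y/(1−α), (1−y)/α}. Set

$$f(r,\mu)=\frac zy\,V(\tfrac12)\ \text{ if } r>\tfrac12,\qquad f(r,\mu)=-\frac z{1-y}\,V(\tfrac12)\ \text{ otherwise.}$$

This rule is budget-balanced, anonymous and sybilproof, and f ≥ −1. A player chooses only a side. Her true side has nonnegative expected profit and the other has nonpositive expected profit, so honesty is weakly optimal.

For small y, the upper side can earn α/(1−α). For y near 1, the lower side can earn (1−α)/α. Mixing in a weighted-score mechanism with arbitrarily small weight makes honesty strictly optimal, so sound mechanisms approach β. □

## 7. CONCLUSION

For regular statistics and infinitely differentiable payouts, the need for normality is a question of linear dependence. If the marginal bets V(r) are confined to d dimensions on some interval, then d+1 camps can trade in a way that no weighted score reproduces. If they never are, the four remaining axioms already determine the form of the mechanism. Among smooth mechanisms, this separates an infinite return for the mean from a return of 100% for the median. The bound for the median needs no smoothness at all.

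Two questions remain. We do not know whether one derivative suffices for every regular property of infinite rank, as it does for quantiles. We also do not know the right analogue of rank for vectors of properties, where the localized scores of Lemma 3 need not exist.
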